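# A SHORT PROOF OF THE EXPONENTIAL BOUND FOR ERROR PROBABILITY IN NN-DISCRIMINATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $L_n$ be the posterior error probability of the nearest neighbor rule based on $n$ independent copies of a random pair $(\theta,X)$ in $\{1,\dots,s\}\times\mathbb R^d$, and let $R=\lim EL_n$. Bai (1985) proved that if the distribution of $X$ is nonatomic, then for each $\epsilon>0$ there are $c<\infty$ and $b>0$ with $P(|L_n-R|\ge\epsilon)\le ce^{-bn}$. We give a short proof under the same assumption. It disregards the sample points outside a ball about $X$ whose radius is set by an auxiliary sample, and then applies the bounded differences inequality. The proof is valid for any norm and gives $b=\epsilon^4/(512\cdot 9^d)$, so that only $c$ depends on the distribution.

## 1. INTRODUCTION

Let $(\theta,X),(\theta_1,X_1),\dots,(\theta_n,X_n)$ be iid. with values in $\{1,\dots,s\}\times\mathbb R^d$. Write $F$ for the distribution of $X$ and $Z=((\theta_1,X_1),\dots,(\theta_n,X_n))$ for the sample. Fix any norm $\|\cdot\|$ on $\mathbb R^d$. The nearest neighbor (NN) rule selects the smallest index $j$ minimizing $\|X-X_j\|$ and predicts $\theta$ by $\theta_j$. We denote the selected pair by $(\theta_n',X_n')$. The posterior error probability and its mean are

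$$L_n=P(\theta_n'\ne\theta\mid Z),\qquad R_n=EL_n. \tag{1.1}$$

With $P_i(x)=P(\theta=i\mid X=x)$, put

$$R=1-\sum_{i=1}^s EP_i^2(X). \tag{1.2}$$

The convergence $R_n\to R$ goes back to Cover and Hart (1967); for its general form see Stone (1977) and Devroye (1981). Wagner (1971) studied the convergence of $L_n$ itself. Fritz (1975) bounded $P(|L_n-R|\ge\epsilon)$ by $ce^{-b\sqrt n}$ for nonatomic $F$ and $F$-a.e. continuous $P_i$. Bai (1985) obtained

$$P(|L_n-R|\ge\epsilon)\le ce^{-bn} \tag{1.3}$$

for every nonatomic $F$. His proof dominates the joint law of the masses of the Voronoi cells, maximizes a multiple integral, and treats large and small cells separately. It then passes to continuous approximations of the $P_i$ and appeals to Fritz's method.

There is also an indirect route, through the deleted (leave-one-out) estimate. Devroye and Wagner (1979), breaking ties at random, gave an exponential bound for the difference between this estimate and $L_n$. The estimate is in turn concentrated about its mean; see Devroye, Györfi and Lugosi (1996), Theorems 24.4 and 24.5. Later work on these two steps includes Bax, Weng and Tian (2014) and Celisse and Mary-Huard (2018).

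Our purpose is to prove (1.3) directly, with neither the joint law of the cells nor an error estimate. The bounded differences inequality gives nothing useful for $L_n$, because a single cell may carry almost all the mass. We therefore draw about $\epsilon n/2$ auxiliary points, and count an error only if none of them is strictly closer to $X$ than $X_n'$ is. This lowers the mean by at most $\epsilon/2$. Once the auxiliary points are integrated out, each sample point has influence $O(1/(\epsilon n))$, *whatever the configuration of the sample*.

The closest precedent known to us is the proof of strong consistency of $k$-NN methods with $k\to\infty$ in Devroye, Györfi, Krzyżak and Lugosi (1994) and in Devroye, Györfi and Lugosi (1996), Chapter 11. There the neighbor distance is replaced by a deterministic radius before a bounded differences argument is used. The observation that a small fraction of additional points seldom changes the nearest neighbor is used by Devroye and Wagner (1979). We combine these two ideas. Taking the radius from an auxiliary sample lets us obtain both of the required estimates by symmetry.

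Three lemmas are collected in §2, and the theorem is stated and proved in §3.

## 2. SOME LEMMAS

The first lemma is the standard bounded differences inequality. It is the only one that we do not prove.

**Lemma 1** (McDiarmid, 1989). *Let $Z=(Z_1,\dots,Z_n)$ have independent components. Let $f$ be a bounded measurable function whose value changes by at most $a>0$ when any one of its $n$ arguments is changed. Then for $t>0$,*

$$P\big(f(Z)\le Ef(Z)-t\big)\le\exp\{-2t^2/(na^2)\}.$$

The next lemma is a version of the symmetry argument of Stone (1977), with the classical volume bound for kissing numbers in place of a covering by cones.

**Lemma 2.** *Let $X,Y_1,\dots,Y_m$ be iid. with nonatomic distribution $F$, and put $\rho=\min_{1\le t\le m}\|X-Y_t\|$, with $\rho=\infty$ if $m=0$. Then for every $y\in\mathbb R^d$,*

$$P(\|X-y\|\le\rho)\le\frac{3^d}{m+1}. \tag{2.1}$$

**Proof.** By translation we may take $y=0$. Put $Y_0=X$. Almost surely none of $Y_0,\dots,Y_m$ is $0$. Call $Y_t$ *marked* if $\|Y_t\|\le\|Y_t-Y_l\|$ for all $l\ne t$. The left side of (2.1) is the probability that $Y_0$ is marked. By symmetry, it equals the expected number of marked points divided by $m+1$. So it suffices to show that at most $3^d$ points are marked.

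Any two marked points $u,v$, named in order of their norms, satisfy

$$0<\|u\|\le\|v\|\le\|u-v\|. \tag{2.2}$$

The point $w=(\|u\|/\|v\|)\,v$ is at distance $\|v\|-\|u\|$ from $v$, so $\|u-w\|\ge\|u\|$ by the triangle inequality. Dividing by $\|u\|$, we see that the unit vectors $u/\|u\|$ and $v/\|v\|$ are at least $1$ apart. Hence the open balls of radius $1/2$ about the normalized marked points are disjoint. They all lie in the ball of radius $3/2$ about $0$, so by comparing volumes there are at most $3^d$ of them. ∎

The last lemma is well known (Stone, 1977; Devroye, 1981). We include the usual argument for completeness.

**Lemma 3.** *If $F$ is nonatomic, then $R_n\to R$.*

**Proof.** Given $X,X_1,\dots,X_n$, the labels $\theta$ and $\theta_n'$ are independent, and they agree with probability $\sum_iP_i(X)P_i(X_n')$. So it suffices to show that $E|P_i(X_n')-P_i(X)|\to0$ for each $i$.

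Given $X_j$, the index $j$ is selected with probability at most $3^d/n$, by Lemma 2 with the other $n-1$ sample points as the $Y_t$. Summing over $j$ gives $Eg(X_n')\le3^dEg(X)$ for every Borel $g\ge0$. Hence, for bounded continuous $h$,

$$E|P_i(X_n')-P_i(X)|\le(3^d+1)\,E|P_i(X)-h(X)|+E|h(X_n')-h(X)|.$$

Since $X$ lies in the support of $F$ almost surely, $X_n'\to X$ almost surely, and the last term tends to $0$. The first term on the right can be made arbitrarily small, because bounded continuous functions are dense in $L^1(F)$. ∎

## 3. THE MAIN RESULT

**Theorem 3.1.** *Suppose that $F$ is nonatomic, and let $\epsilon>0$. Then for all $n\ge1$,*

$$P(|L_n-R_n|\ge\epsilon)\le2\exp\Big\{-\frac{n\epsilon^4}{32\cdot9^d}\Big\}. \tag{3.1}$$

*Consequently (1.3) holds for all $n\ge 1$, with $b=\epsilon^4/(512\cdot9^d)$ and a finite $c$ depending on $\epsilon$, the norm and the distribution of $(\theta,X)$.*

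**Proof.** Let $m=\lfloor\epsilon n/2\rfloor$. Take $Y_1,\dots,Y_m$ iid. with distribution $F$, independent of $(\theta,X,Z)$, and define $\rho$ as in Lemma 2. The random ball

$$B=\{y:\|X-y\|\le\rho\}$$

does not involve $Z$. For a nonrandom sample $z=((i_1,x_1),\dots,(i_n,x_n))$, define

$$f(z)=P\big(\text{some }x_j\text{ lies in }B,\text{ and the NN rule based on }z\text{ misclassifies }(\theta,X)\big). \tag{3.2}$$

By Fubini's theorem, $f$ is measurable and

$$f(Z)=P(X_n'\in B,\ \theta_n'\ne\theta\mid Z)\le L_n. \tag{3.3}$$

We first bound the mean of $f(Z)$ from below. Among those of $X_1,\dots,X_n,Y_1,\dots,Y_m$ that are nearest to $X$, choose one uniformly at random. By symmetry, it is one of the $Y_t$ with probability $m/(n+m)$. It must be one of the $Y_t$ when $X_n'\notin B$. Hence

$$Ef(Z)\ge R_n-P(X_n'\notin B)\ge R_n-\frac m{n+m}\ge R_n-\frac\epsilon2. \tag{3.4}$$

Next we bound the differences of $f$. If $B$ contains a sample point, it contains all the sample points nearest to $X$. So, for given $(\theta,X,\rho)$, the event in (3.2) is determined by the sample points lying in $B$, together with their indices and labels. If $z^*$ is obtained from $z$ by replacing $(i_j,x_j)$ with $(i_j^*,x_j^*)$, the event is therefore unaffected unless $x_j\in B$ or $x_j^*\in B$. By Lemma 2,

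$$|f(z)-f(z^*)|\le P(x_j\in B)+P(x_j^*\in B)\le\frac{2\cdot3^d}{m+1}\le\frac{4\cdot3^d}{\epsilon n}. \tag{3.5}$$

Now (3.3)–(3.5) and Lemma 1 give

$$P(L_n\le R_n-\epsilon)\le P\Big(f(Z)\le Ef(Z)-\frac\epsilon2\Big)\le\exp\Big\{-\frac{n\epsilon^4}{32\cdot9^d}\Big\}.$$

If "misclassifies" is replaced by "correctly classifies" in (3.2), the same argument applies to $1-L_n$ and $1-R_n$, and gives the same bound for $P(L_n\ge R_n+\epsilon)$. This proves (3.1).

Finally, by Lemma 3 there is an $n_0$ such that $|R_n-R|\le\epsilon/2$ for $n\ge n_0$. For these $n$, (3.1) with $\epsilon/2$ in place of $\epsilon$ gives $P(|L_n-R|\ge\epsilon)\le2e^{-bn}$. Taking $c=2e^{bn_0}$ covers $n<n_0$ as well. ∎

**Remark.** Although (1.3) does not require it, a small change improves the dependence on $\epsilon$. For nonatomic $F$, $0<\epsilon\le1$ and $k=\lceil\log_2(2/\epsilon)\rceil$, we have

$$P(|L_n-R_n|\ge\epsilon)\le2\exp\Big\{-\frac{n\epsilon^2}{8k^2\,9^d}\Big\}. \tag{3.6}$$

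The right side exceeds $1$ if $k>n$, so let $k\le n$. Take $m=n$, and let $\rho$ be the $k$-th smallest of the distances $\|X-Y_t\|$. Order the $2n$ points by distance from $X$, breaking ties at random. If $X_n'\notin B$, the first $k$ points are all auxiliary, which has probability $\prod_{l=0}^{k-1}\frac{n-l}{2n-l}\le2^{-k}\le\epsilon/2$. Thus again $Ef(Z)\ge R_n-\epsilon/2$.

In the proof of Lemma 2, now mark a point $v$ if fewer than $k$ other points $u$ satisfy $\|u-v\|<\|v\|$. Select a marked point $v$ of largest norm, discard it together with those points $u$, and repeat until no marked point is left. Each step discards at most $k$ points. Any two selected points satisfy (2.2), so there are at most $3^d$ steps and at most $k3^d$ marked points. Hence the differences of $f$ are at most $2k3^d/n$, and Lemma 1 yields (3.6) as before.
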